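# The Price of Exact Orthogonality: Lower Bounds for Parallel Parametrizations and the Optimality of CWY

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard exact parametrizations of orthogonal matrices either apply a long sequence of small transformations or, like the compact WY (CWY) transform, begin with preprocessing as expensive as a matrix product. We explain this alternative by proving lower bounds for arbitrary linear networks whose weights come from arbitrary smooth preprocessing. If a network with $A$ activations and depth $d$ represents a $P$-dimensional family of orthogonal or Stiefel matrices and $P\ge16dA$, then its preprocessing contains a partial matrix product of volume at least $P^2/(64dA)$. Hence parametrizing $\mathcal O(N)$ with $N^{1+o(1)}$ activations and depth $N^{o(1)}$ has exactly the exponent of matrix multiplication, and CWY attains it. We also show that the largest dimension reachable with $A\ge5N$ activations and $n\ge1$ precomputed numbers is $\Theta(\min\{N^2,A\sqrt n\})$. The matching construction, Shifted CWY, can fill an open subset of $\mathcal O(N)$ using a single division.

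## 1 INTRODUCTION

An orthogonal weight matrix preserves the norms of hidden states and of their gradients. This makes it attractive for recurrent networks (Arjovsky et al., 2016) and for other architectures that need control of signal propagation. A common way to train such a matrix is to write it as a function of unconstrained parameters. The standard functions of this kind that reach all $N(N-1)/2$ dimensions of $\mathcal O(N)$ are of two types (Table 1):

- Products of Givens rotations or Householder reflections need almost no preprocessing, but take $\Omega(N)$ sequential steps per input.
- The Cayley map, the matrix exponential and the CWY transform take $O(1)$ matrix-vector products per input, but need a matrix product or inverse after every parameter update.

Likhosherstov et al. (2021) pointed out the lack of a method that combines large capacity, low depth and cheap preprocessing, and proposed CWY as a remedy. CWY with $L$ reflections has constant depth, but it computes an $L\times L$ Gram matrix, so the cubic cost returns at $L=N$. Could a better parametrization avoid this cost?

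Counting parameters does not answer the question, since one dense layer already has $N^2$ weights. Nor does the algebraic form of the constraint. The matrices $\left[\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right]$ with $Z=-Z^\top$ preserve an indefinite quadratic form, have $\Omega(N^2)$ parameters and need no preprocessing. We show that positive definiteness makes this impossible for orthogonal matrices.

1. **A compact, shallow, exact parametrization must multiply matrices** (Theorem 1). Among such parametrizations, CWY has the optimal preprocessing exponent on $\mathcal O(N)$. On the Stiefel manifold, the matrix product inside Truncated CWY (T-CWY) has optimal volume up to a constant.

2. With $A$ activations and $n\ge 1$ precomputed numbers, however costly they are to compute, **capacity is $O(A\sqrt n)$** (Theorem 2). Thus CWY's $\Theta(L^2)$ precomputed numbers are optimal in order for every $L$.

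3. We introduce Shifted CWY, which **attains this bound throughout the trade-off** (Theorem 3). Blocked CWY inverts one $b\times b$ matrix per block, whereas Shifted CWY inverts one in total.

4. If preprocessing consists only of entrywise functions and vector normalizations, **capacity is at most $2A$** (Theorem 4). Dense layers and weight sharing therefore cannot shorten Givens or Householder networks of width $O(N)$ by more than a constant factor.

Section 3.6 describes the limits of these results. All proofs are in the Appendix.

## 2 RELATED WORK

We write $\mathrm{St}(N,M)=\{\Omega\in\mathbb R^{N\times M}\mid\Omega^\top\Omega=I\}$ and $\mathcal O(N)=\mathrm{St}(N,N)$.

### 2.1 Orthogonal Parametrizations

**Givens layers** (Jing et al., 2017) and **Householder reflections** (HR; Mhammedi et al., 2017) apply $L$ simple orthogonal factors in sequence.

**Cayley and exponential maps** (Helfrich et al., 2018; Lezcano-Casado and Martínez-Rubio, 2019) form the matrix explicitly.

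**CWY** (Schreiber and Van Loan, 1989; Joffrain et al., 2006) writes $L$ reflections as $I-US^{-1}U^\top$, where $S$ is triangular and $S+S^\top=U^\top U$. Likhosherstov et al. (2021) use it as a parametrization and obtain **T-CWY** by keeping the first $M=L$ columns. The formula is orthogonal for non-triangular $S$ as well (see Sun and Bischof, 1995).

**Blocked WY** (FastH; Mathiasen et al., 2020) accumulates reflections in groups of $b$ and applies the groups in sequence.

**Table 1:** Costs up to constant factors, for $b\le L\le N$. The last column counts schoolbook multiplications. Section 3.1 defines the other columns.

| METHOD | CAPACITY $P$ | ACTIVATIONS $A$ | DEPTH $d$ | FEATURES $n$ | PREPROCESSING |
|---|---|---|---|---|---|
| Givens, $L$ layers | $LN$ | $LN$ | $L$ | $LN$ | $LN$ |
| HR | $LN$ | $LN$ | $L$ | $L$ | $LN$ |
| Cayley, exponential | $N^2$ | $N$ | $1$ | $N^2$ | $N^3$ |
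| CWY, T-CWY | $LN$ | $N$ | $1$ | $L^2$ | $L^2N$ |
| Blocked CWY | $LN$ | $LN/b$ | $L/b$ | $Lb$ | $LNb$ |
| Shifted CWY (this work) | $LN$ | $LN/b$ | $L/b$ | $b^2$ | $LNb$ |

### 2.2 Lower Bounds

Frerix and Bruna (2019) bound the number of Givens factors needed for approximation. Ballard et al. (2009) bound the communication of algorithms that apply Householder transformations. Both fix the building blocks. Bürgisser et al. (1991) show that several tasks, including finding an orthogonal basis for a given form, are as hard as matrix multiplication. There the output must fit a prescribed input, while the designer of a parametrization may choose the map freely. To our knowledge, no bounds of the kind proved here were known in the presence of this freedom.

Our networks are algebraic branching programs (Nisan, 1991). We borrow three ideas: extracting a bilinear algorithm from a Taylor expansion (Strassen, 1973), the maximal-rank lemma for spaces of linear maps (Flanders, 1962; Amitsur, 1965), and the use of Hessian rank as a complexity measure (Mignon and Ressayre, 2004).

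### 2.3 Matrix Multiplication

Let $\omega$ be the exponent of matrix multiplication, so that $2\le\omega\le9/4$ (OpenAI, 2026). Our proofs use only $\omega\le3$.

The *rank* of a bilinear map is the least number of products of linear forms whose span contains all its coordinates. A bilinear map $t$ *degenerates* to $t'$ if
$$t'(u,v)=\lim_{\epsilon\to0}L_3(\epsilon)\,t\big(L_1(\epsilon)u,\,L_2(\epsilon)v\big)$$
for linear maps $L_i(\epsilon)$ with Laurent polynomial entries. This is the standard reduction between bilinear problems, and it is transitive (Bürgisser et al., 1997, Chapter 15).

A *partial matrix product* multiplies a matrix that has $q$ free entries, and zeros elsewhere, by an arbitrary matrix with $K$ columns. Its *volume* $f=qK$ is the number of multiplications in the schoolbook algorithm. We use the following theorem.

**Fact (Schönhage, 1981).** *If a real bilinear map of rank at most $r$ degenerates to a partial matrix product of volume $f$, then $r\ge f^{\omega/3}$.*

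## 3 THE COST OF $\mathcal O(N)$ AND $\mathrm{St}(N,M)$ PARAMETRIZATION

We define the model and state the bound on preprocessing. We then determine the largest capacity, and finally treat separable preprocessing.

### 3.1 Model

Let $\Theta\subseteq\mathbb R^p$ be a nonempty open set of parameters. *Preprocessing* is any smooth map $g:\Theta\to\mathbb R^n$, and its coordinates are called *features*. Put $w(\theta)=(\theta,g(\theta))$.

A *network with $A$ activations* maps $h\in\mathbb R^M$ to $Cx\in\mathbb R^N$, where
$$x=W(w)x+Bh\in\mathbb R^A. \tag{1}$$
Here $B$ and $C$ are constant, and $W(w)$ is strictly lower triangular with entries affine in $w\in\mathbb R^{p+n}$. In other words, each activation is a weighted sum of inputs and earlier activations. Dense layers, skip connections and weight sharing are all allowed, and a product with a dense $N\times N$ matrix costs only $N$ activations.

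The *depth* $d$ is the largest number of nonconstant weights on a directed path. The network computes the matrix
$$Q(w)=C(I-W(w))^{-1}B,$$
which is a polynomial of degree at most $d$ in $w$.

The map $\Omega(\theta)=Q(w(\theta))$ is an *exact parametrization* if $\Omega(\theta)\in\mathrm{St}(N,M)$ for all $\theta\in\Theta$. Its *capacity* $P$ is the largest rank of its Jacobian. Capacity is *full* if $P=\dim\mathrm{St}(N,M)$. By Sard's theorem, this holds whenever the image has positive measure.

For example, CWY has $A=2N+2L$ and $d=3$. Its features are the $L(L+1)/2$ entries of $S^{-1}$, with the normalizations of the Householder vectors absorbed into $S$.

### 3.2 Preprocessing Contains a Matrix Product

We say that $g$ is *computed with $\mu$ nonlinear gates* if it is affine in $(\theta,z_1,\dots,z_\mu)$, where $z_j=\varphi_j(a_j,b_j)$, each $\varphi_j$ is smooth, and the scalars $a_j,b_j$ are affine in $(\theta,z_1,\dots,z_{j-1})$. A product, division, square root or sine costs one gate. Linear operations are free.

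**Theorem 1.** *Consider an exact parametrization with capacity $P\ge1$, $A$ activations and depth $d$.*

*(a) If $P\ge16dA$, then at some $\theta$ the Hessian $\nabla^2g(\theta):\mathbb R^p\times\mathbb R^p\to\mathbb R^n$ degenerates to a partial matrix product of volume at least $P^2/(64dA)$.*

*(b) If $g$ is computed with $\mu$ nonlinear gates, then*
$$2\mu\ \ge\ \max\left\{P,\ \Big(\frac{P^2}{64\,dA}\Big)^{\omega/3}\right\}.$$

CWY with $L=N$ has full capacity, and its preprocessing is one Gram matrix and one triangular inverse. Together with Theorem 1, this determines the exponent.

**Corollary 1.** *Every full-capacity parametrization of $\mathcal O(N)$ with $dA\le N^{1+o(1)}$ needs $N^{\omega-o(1)}$ nonlinear gates, and CWY can be computed with $N^{\omega+o(1)}$. In particular, $N^{2+o(1)}$ gates suffice if and only if $\omega=2$.*

On the Stiefel manifold, full capacity means $P\ge M(N-1)/2$. If $dA=O(N)$ and $M$ exceeds a constant, Theorem 1 gives a product of volume $\Omega(NM^2)$, which is the order of the Gram matrix in T-CWY. The same bound holds for every smooth retraction used in Riemannian gradient descent. Indeed, at a fixed base point a retraction is a full-capacity parametrization whose features are the output entries, with $A=N+M$ and $d=1$.

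### 3.3 A Bound on Capacity

The next bound depends neither on depth, nor on $\omega$, nor on how the features are computed.

**Theorem 2.** *Every exact parametrization with $A$ activations and $n$ features has*
$$P\le2A\,(2\sqrt n+1).$$

To match the capacity $\Theta(LN)$ of $L$ reflections with $O(N)$ activations, a method must therefore precompute $\Omega(L^2)$ numbers.

### 3.4 Extension: Shifted CWY

Blocked CWY does not meet Theorem 2, because each block has its own inverse. We now make all blocks share one inverse.

Let $L=mb$ and $U=[U_1\ \cdots\ U_m]$ with $U_i\in\mathbb R^{N\times b}$. Let $S$ be block lower triangular, with $S_{ij}=U_i^\top U_j$ for $i>j$ and $S_{ii}=\frac12U_i^\top U_i$. Let $J$ be the constant skew-symmetric matrix whose only nonzero blocks are $J_{i,i+1}=I$ and $J_{i+1,i}=-I$. The *Shifted CWY* transform is
$$\Omega(U)=I-U(S-J)^{-1}U^\top. \tag{2}$$
The shift puts identity blocks above the diagonal. As a result, a linear system with matrix $S-J$ can be solved by a division-free recurrence once its first $b$ unknowns are known.

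**Theorem 3.** *Let $b\le N/2$ and $L=mb\le N$. Outside a proper algebraic subset of $\mathbb R^{N\times L}$, formula (2) is an exact parametrization with*
$$A\le5mN,\qquad d\le4m+1,\qquad n=b^2.$$
*Its features are the entries of the inverse of one $b\times b$ matrix that is polynomial in $U$. Its capacity is at least $L(N-L)$. The capacity is full if $L=N$ and either $b=1$ or $2b$ divides $N$.*

For $b=1$ this is a full-capacity parametrization of $\mathcal O(N)$ with one division. Without any features the capacity is zero (Lemma 1).

**Corollary 2.** *Let $N\ge2$, $A\ge5N$ and $n\ge1$. The largest capacity $P^*$ of an exact parametrization into $\mathcal O(N)$ with at most $A$ activations and $n$ features satisfies*
$$\tfrac1{40}\min\{N^2,A\sqrt n\}\ \le\ P^*\ \le\ 6\min\{N^2,A\sqrt n\}.$$

### 3.5 Separable Preprocessing

Givens layers and HR use many features, but each feature depends on a single block of parameters. Call preprocessing *separable* if $\Theta$ is a product of connected open sets $\Theta_j$ and $g(\theta)=(g_j(\theta_j))_j$, where each $g_j$ is analytic and of one of two types:

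- (i) $\theta_j$ is a scalar, and $g_j$ has any number of coordinates, possibly none.
- (ii) $\theta_j$ is a vector, and $g_j$ is a scalar function with injective gradient.

Type (i) covers all analytic entrywise nonlinearities. Type (ii) covers $1/\|v\|_2^2$. It also covers unit vectors, written locally as $(v,\sqrt{1-\|v\|_2^2})$.

**Theorem 4.** *Every exact parametrization with separable preprocessing has $P\le2A$.*

Full capacity on $\mathcal O(N)$ then needs $A\ge N(N-1)/4$. A network with $O(N)$ activations per layer must have $\Omega(N)$ layers, even though each layer may hold $N^2$ parameters.

### 3.6 Scope

The lower bounds concern exact orthogonality in real arithmetic. Approximate methods escape them. For example, a truncated series applies $\exp(Z)$, for skew-symmetric $Z$ with $\|Z\|_2\le\pi$, to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ matrix-vector products.

Theorem 1 leaves two cases open. At width $O(N)$ and depth $d\ll\sqrt N$ it gives volume $\Omega(N^3/d^2)$, while blocked CWY uses $O(N^3/d)$. It also does not exclude shallow sparse networks with about $N^2$ activations per input.

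Theorem 3 establishes tightness. We do not claim that its recurrence is numerically stable.

## 4 CONCLUSION

We proved that exact orthogonality has a computational cost that no choice of parametrization removes. With few activations and low depth, full capacity requires matrix multiplication. With only entrywise functions and normalizations, it requires quadratically many activations. For general preprocessing, the largest capacity is $\Theta(\min\{N^2,A\sqrt n\})$. CWY and T-CWY are optimal at the parallel end of this trade-off, and Shifted CWY attains the capacity bound along all of it.

---

# Supplementary Materials

- Section A studies the network at weights that need not come from preprocessing.
- Section B proves the theorems and Corollary 2.

## A THE NETWORK AT ARBITRARY WEIGHTS

Define the *defect* $\Delta(w)=Q(w)^\top Q(w)-I$ for all $w\in\mathbb R^{p+n}$. It is a symmetric matrix polynomial of degree at most $2d$, and it vanishes at every $w(\theta)$.

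To compute it, follow the network by its transpose:
$$\mathbf W=\begin{bmatrix}W&0\\C^\top C&W^\top\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}0&B^\top\end{bmatrix}.$$
Since $\det(I-\mathbf W)=1$, the *state matrix* $X(w)=(I-\mathbf W(w))^{-1}\mathbf B\in\mathbb R^{2A\times M}$ is polynomial in $w$, and
$$\mathbf CX(w)=I+\Delta(w). \tag{3}$$
We write $W'$ and $\mathbf W'$ for the linear parts of the affine maps $W$ and $\mathbf W$.

We often use that the rank of a continuous matrix function is lower semicontinuous, and hence locally constant on a dense open set.

Positive definiteness enters through the following lemma.

**Lemma 1.** *If $\Delta(w+t\xi)$ is constant for $t$ in an interval, then $Q(w+t\xi)$ is constant.*

*Proof.* The polynomial $\|Q(w+t\xi)\|_F^2=M+\operatorname{Tr}\Delta(w+t\xi)$ is constant. So every entry of $Q(w+t\xi)$ is a bounded polynomial on $\mathbb R$. ∎

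For a matrix $E\in\mathbb R^{M\times K}$ of *probe* inputs, let
$$\Lambda(w,E)=\{\xi\in\mathbb R^{p+n}\mid\mathbf W'(\xi)X(w)E=0\}.$$
This linear space has codimension at most $2AK$.

**Lemma 2.** *$X(w+\xi)E=X(w)E$ if and only if $\xi\in\Lambda(w,E)$. In that case $\Delta(w+\xi)E=\Delta(w)E$.*

*Proof.* Use $(I-\mathbf W(w+\xi))X(w)E=\mathbf BE-\mathbf W'(\xi)X(w)E$, the invertibility of $I-\mathbf W(w+\xi)$, and (3). ∎

**Lemma 3.** *If $\operatorname{rank}\Delta\le s$ on an affine subspace $\mathcal L$, then the Jacobian of $Q|_{\mathcal L}$ has rank at most $2As$ at every point of $\mathcal L$.*

*Proof.* We may assume that $s$ is the largest rank of $\Delta$ on $\mathcal L$. It is attained on a dense subset of $\mathcal L$, so by semicontinuity it suffices to treat a point $w$ where it is attained.

Let the columns of $E$ be a basis of the range of $\Delta(w)$. By symmetry of $\Delta(w)$, the matrix $\Delta(w)E$ has this same range. Take $\xi\in\Lambda(w,E)$ parallel to $\mathcal L$, and put $\Delta_t=\Delta(w+t\xi)$.

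By Lemma 2, $\Delta_tE=\Delta_0E$. Since $\operatorname{rank}\Delta_t\le s$, the range of $\Delta_t$ equals that of $E$. Being symmetric, $\Delta_t$ vanishes on the orthogonal complement of this range. Hence $\Delta_t=\Delta_0$, and Lemma 1 gives $\partial_\xi Q(w)=0$. These directions $\xi$ have codimension at most $2As$ in $\mathcal L$. ∎

## B PROOFS

### B.1 Theorem 1

We begin with a **high-level sketch**. We freeze the states of the network on a sequence of generic probes, which costs at most half the capacity. The states on all other inputs can then move only within a decreasing chain of subspaces. If a parameter direction nearly preserves this chain, the defect vanishes on the whole tangent line in weight space, and by Lemma 1 the direction adds nothing to the capacity. So many directions fail to preserve the chain. The failure is a matrix that depends linearly on the direction, and we show that $\nabla^2g$ multiplies this matrix by many independent vectors.

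**Setup.** Assume $P\ge16dA$, and put
$$r=2d,\qquad K=\Big\lfloor\frac P{16dA}\Big\rfloor\ge\frac P{32dA},\qquad k_i=1+iK\quad(0\le i\le r).$$
Write $X(\theta)$ for $X(w(\theta))$. For $\delta\in\mathbb R^p$, define at the point $\theta$
$$\dot w(\delta)=(\delta,\partial_\delta g),\qquad F(\delta)=(I-\mathbf W)^{-1}\mathbf W'(\dot w(\delta)),\qquad Y(\delta)=\partial_\delta X=F(\delta)X.$$
By (3) and exactness, $\mathbf CY(\delta)=0$.

Choose $\theta$ and probes $e_1,\dots,e_{k_r}\in\mathbb R^M$ such that the Jacobian of $\Omega$ has rank $P$ at $\theta$, and each of the linear maps
$$\Gamma_k:\delta\mapsto(Y(\delta)e_1,\dots,Y(\delta)e_k),\qquad 1\le k\le k_r,$$
has locally constant rank as a function of $(\theta,e_1,\dots,e_{k_r})$. Near $\theta$, the set
$$\mathcal Z_k=\{\theta'\mid X(\theta')e_j=X(\theta)e_j\text{ for all }j\le k\}$$
is then a manifold, with tangent space $\mathcal T_k=\ker\Gamma_k$ at $\theta$. Put $\mathcal Z_0=\Theta$, $\mathcal T_0=\mathbb R^p$, and
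$$\mathcal U_k=\{Y(\delta)e_k\mid\delta\in\mathcal T_{k-1}\}\subseteq\ker\mathbf C.$$

**Lemma 4.** *For $\delta\in\mathcal T_k$, all columns of $Y(\delta)$ lie in $\mathcal U_k$. For $\theta'\in\mathcal Z_k$ near $\theta$, all columns of $X(\theta')-X(\theta)$ lie in $\mathcal U_k$. In particular, $\mathcal U_{k+1}\subseteq\mathcal U_k$.*

*Proof.* The map $\theta'\mapsto X(\theta')e_k$ has constant rank on $\mathcal Z_{k-1}$, so locally its image is a manifold. All points of $\mathcal Z_k$ map to the same point of this manifold, where the tangent space is $\mathcal U_k$. Hence the space $\mathcal U_k$, when defined at a nearby $\theta'\in\mathcal Z_k$, is the same as at $\theta$.

Work at such a $\theta'$, and take $\delta\in\mathcal T_k$ and $e\in\mathbb R^M$. For small $t$, the linear map $\gamma\mapsto Y(\gamma)(e_k+te)$ on $\mathcal T_{k-1}$ has rank
$$\operatorname{rank}\Gamma_k-\operatorname{rank}\Gamma_{k-1}=\dim\mathcal U_k.$$
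For $t\ne0$ its image contains $Y(\delta)e$, which is the image of $\delta/t$. It also contains vectors that converge to a basis of $\mathcal U_k$ as $t\to0$. If $Y(\delta)e$ were outside $\mathcal U_k$, the rank would exceed $\dim\mathcal U_k$.

This proves the first claim at every nearby point of $\mathcal Z_k$. The second follows by integrating along curves in $\mathcal Z_k$. ∎

**Lemma 5.** *For each $k$ there is a linear map $\Psi_k:\mathbb R^n\to\mathbb R^{2A\times M}$ such that, for all $\delta,\delta'\in\mathcal T_k$,*
$$F(\delta)Y(\delta')+F(\delta')Y(\delta)\equiv\Psi_k\big(\nabla^2g(\delta,\delta')\big)\pmod{\mathcal U_k}, \tag{4}$$
*where the congruence holds column by column.*

*Proof.* Take a curve in $\mathcal Z_k$ through $\theta$ with velocity $\delta$, and let $\gamma$ be its acceleration at $\theta$. Put $\eta=\nabla^2g(\delta,\delta)$ and
$$V(\eta)=(I-\mathbf W)^{-1}\mathbf W'(0,\eta)X,$$
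which is linear in $\eta$. Along the curve, the weights have acceleration $\dot w(\gamma)+(0,\eta)$.

By Lemma 2, the weights stay in $w(\theta)+\Lambda(w(\theta),[e_1\cdots e_k])$. Therefore $(Y(\gamma)+V(\eta))e_j=0$ for all $j\le k$. Applying a fixed pseudoinverse of $\Gamma_k$ gives $\gamma\in\gamma_0(\eta)+\mathcal T_k$, where $\gamma_0$ is a linear map independent of the curve.

Differentiating $(I-\mathbf W)X=\mathbf B$ twice along the curve gives
$$\ddot X=2F(\delta)Y(\delta)+Y(\gamma)+V(\eta).$$
By Lemma 4, $\ddot X\equiv0$ and $Y(\gamma)\equiv Y(\gamma_0(\eta))$ modulo $\mathcal U_k$. So (4) holds for $\delta'=\delta$ with $\Psi_k=-Y\circ\gamma_0-V$. The general case follows by polarization. ∎

For $\delta\in\mathcal T_{k_r}$ and $0\le i<r$, define
$$\beta_i(\delta):\mathcal U_{k_{i+1}}\to\mathbb R^{2A}/\mathcal U_{k_i},\qquad u\mapsto F(\delta)u\bmod\mathcal U_{k_i}.$$
Let $\beta(\delta)$ be the block-diagonal matrix with these blocks. It is linear in $\delta$.

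**Lemma 6.** *The space $\mathcal B=\{\beta(\delta)\mid\delta\in\mathcal T_{k_r}\}$ has dimension at least $P/2$.*

*Proof.* Suppose that $\beta(\delta)=0$, that is, $F(\delta)\mathcal U_{k_{i+1}}\subseteq\mathcal U_{k_i}$ for all $i$. By Lemma 4 and induction, the columns of $F(\delta)^jY(\delta)$ lie in $\mathcal U_{k_{r-j}}\subseteq\ker\mathbf C$ for $0\le j\le r$.

On the tangent line in weight space, $X(w(\theta)+t\dot w(\delta))=(I-tF(\delta))^{-1}X$. Hence, for small $t$,
$$\Delta\big(w(\theta)+t\dot w(\delta)\big)=\sum_{j\ge0}t^{j+1}\,\mathbf CF(\delta)^jY(\delta).$$
The left side is a polynomial of degree at most $2d=r$, and the terms with $j\le r$ vanish. So it is zero, and Lemma 1 gives $\partial_\delta\Omega=0$.

Thus $\ker\beta$ lies in the kernel of the Jacobian of $\Omega$, and
$$P\le\operatorname{codim}\mathcal T_{k_r}+\dim\mathcal B.$$
Finally, $\operatorname{codim}\mathcal T_{k_r}\le2A(1+rK)\le8dAK\le P/2$. ∎

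*Proof of Theorem 1(a).* For $2\le l\le k_r$, let $i=i(l)$ be the index with $k_i<l\le k_{i+1}$. Define the linear map
$$\psi_l(\eta)=\Psi_{k_i}(\eta)e_l\bmod\mathcal U_{k_i}.$$
If $\delta\in\mathcal T_{k_r}$, then $Y(\delta)e_l=0$. So (4) becomes
$$\psi_l\big(\nabla^2g(\delta,\delta')\big)=F(\delta)Y(\delta')e_l\bmod\mathcal U_{k_i}\qquad(\delta\in\mathcal T_{k_r},\ \delta'\in\mathcal T_{k_i}). \tag{5}$$

Since $\mathcal U_{k_{i+1}}\subseteq\mathcal U_l$, there is a linear map $\sigma_l:\mathcal U_{k_{i+1}}\to\mathcal T_{l-1}$ with $Y(\sigma_lu)e_l=u$. Given vectors $u_l\in\mathcal U_{k_{i(l)+1}}$, set $\delta'=\sum_l\epsilon^{-l}\sigma_lu_l$ and consider the outputs
$$\epsilon^l\,\psi_l\big(\nabla^2g(\delta,\delta')\big)=\sum_{l'}\epsilon^{l-l'}\,\psi_l\big(\nabla^2g(\delta,\sigma_{l'}u_{l'})\big).$$
The terms are of three kinds.

- Terms with $l'<l$ tend to zero as $\epsilon\to0$.
- Terms with $l'>l$ vanish by (5), because $\sigma_{l'}u_{l'}\in\mathcal T_l\subseteq\mathcal T_{k_i}$.
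- The term with $l'=l$ equals $\beta_i(\delta)u_l$ by (5), because $\sigma_lu_l\in\mathcal T_{l-1}\subseteq\mathcal T_{k_i}$.

Each $i$ occurs for exactly $K$ values of $l$. Hence $\nabla^2g$ degenerates to the product of an arbitrary matrix in $\mathcal B$ with an arbitrary matrix having $K$ columns. The $j$-th column stacks the vectors $u_{k_i+j}$ for $0\le i<r$.

It remains to replace $\mathcal B$ by a coordinate subspace. Fix bases, and choose integers $a_s,c_t$ such that the *orders* $a_s+c_t$ of the matrix positions $(s,t)$ are distinct. By Gaussian elimination, $\mathcal B$ has a basis $\beta^1,\dots,\beta^q$ whose lowest-order nonzero entries equal $1$ and occupy distinct positions. Let $\lambda_1,\dots,\lambda_q$ be their orders. As $\epsilon\to0$,
$$\operatorname{diag}(\epsilon^{a_s})\Big(\sum_j\alpha_j\epsilon^{-\lambda_j}\beta^j\Big)\operatorname{diag}(\epsilon^{c_t})$$
tends to the matrix with entries $\alpha_1,\dots,\alpha_q$ in those positions and zeros elsewhere. The two diagonal factors act on the output and on the second argument, so this is a degeneration. The resulting partial matrix product has volume
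$$qK\ge\frac P2\cdot\frac P{32dA}=\frac{P^2}{64dA}.\qquad∎$$

*Proof of Theorem 1(b).* At any $\theta$, the directions $\delta$ with $\partial_\delta a_j=\partial_\delta b_j=0$ for all $j$ have codimension at most $2\mu$. By induction on $j$, all of $a_j,b_j,z_j$ are constant along $\theta+t\delta$ for such $\delta$. The weights therefore move along a straight line, and $\partial_\delta\Omega=0$ by Lemma 1. Thus $P\le2\mu$.

If $P<16dA$, then $P^2/(64dA)<P$. Since $\omega\le3$ and $P\ge1$, the second bound follows from the first.

Suppose $P\ge16dA$. By the chain rule, $\nabla^2z_j$ is a linear combination of $\nabla^2z_1,\dots,\nabla^2z_{j-1}$ plus the pullback of the $2\times2$ Hessian of $\varphi_j$. This pullback is a sum of two products of linear forms. So $\nabla^2g$ has rank at most $2\mu$, and we conclude by part (a) and Schönhage's theorem. ∎

### B.2 Theorem 2

*Proof.* Let $K=\lfloor\sqrt n\rfloor+1$. Choose $(\theta_0,E_0)\in\Theta\times\mathbb R^{M\times K}$ such that the Jacobian of $\Omega$ has rank $P$ at $\theta_0$ and $\dim\Lambda(w(\theta),E)$ is locally constant. Near this point, let the columns of $\Xi(\theta,E)$ be a smoothly varying basis of $\Lambda(w(\theta),E)$. Define
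$$\Pi(\theta,E,c)=\big(w(\theta)+\Xi(\theta,E)c,\ E\big),\qquad\Phi(w,E)=\Delta(w)E.$$
By Lemma 2 and exactness, $\Phi\circ\Pi=0$.

At $c=0$, the Jacobian of $\Pi$ with respect to $(\theta,E)$ is injective. So the Jacobian of $\Pi$ has rank at least $p+MK$ at $(\theta_0,E_0,c)$ for all small $c$. The domain of $\Phi$ has dimension $p+n+MK$. Hence the Jacobian of $\Phi$ has rank at most $n$ at the point $(w,E_0)=\Pi(\theta_0,E_0,c)$.

The partial derivative of $\Phi$ in $E$ is the map $E'\mapsto\Delta(w)E'$, whose rank is $K\cdot\operatorname{rank}\Delta(w)$. Therefore
$$\operatorname{rank}\Delta(w)\le n/K$$
on a neighbourhood of $w(\theta_0)$ in the affine space $\mathcal L=w(\theta_0)+\Lambda(w(\theta_0),E_0)$. The minors of $\Delta$ are polynomials, so this bound holds on all of $\mathcal L$.

By Lemma 3, the Jacobian of $Q|_{\mathcal L}$ has rank at most $2An/K$ at $w(\theta_0)$. Since $\operatorname{codim}\mathcal L\le2AK$, the full Jacobian of $Q$ there has rank at most $2AK+2An/K$. By the chain rule,
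$$P\le2AK+2An/K\le2A(2\sqrt n+1).\qquad∎$$

### B.3 Theorem 3 and Corollary 2

The recurrence below is a product of classical unipotent (Eichler) isometries of a quadratic form of signature $(N+b,b)$. We close it with boundary conditions and solve it by shooting.

*Proof of Theorem 3.* **Exactness.** Given $x_0=h\in\mathbb R^N$, $y_0=0$ and $y_1\in\mathbb R^b$, define for $1\le i\le m$
$$x_i=x_{i-1}+U_iy_i,\qquad y_{i+1}=y_{i-1}+\tfrac12U_i^\top(x_{i-1}+x_i). \tag{6}$$
Then
$$\|x_i\|_2^2-\|x_{i-1}\|_2^2=\langle U_iy_i,\,x_{i-1}+x_i\rangle=2\langle y_i,y_{i+1}\rangle-2\langle y_{i-1},y_i\rangle.$$
Summing over $i$ shows that $\|x_m\|_2=\|h\|_2$ whenever $y_{m+1}=0$.

Let $y=(y_1,\dots,y_m)$. Substituting $x_i=h+\sum_{j\le i}U_jy_j$ shows that (6), together with $y_0=y_{m+1}=0$, is equivalent to $(S-J)y=-U^\top h$. When $S-J$ is invertible, this gives $x_m=h+Uy=\Omega(U)h$. So $\Omega(U)$ is orthogonal.

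Replacing $U$ by $tU$ replaces $S$ by $t^2S$, and $S$ is invertible when all $U_i$ have rank $b$. Hence $\det(S-J)$ is a nonzero polynomial.

**The network.** By linearity, $y_{m+1}=Th+\Sigma y_1$, where the matrices $T$ and $\Sigma\in\mathbb R^{b\times b}$ are polynomial in $U$. The kernels of $\Sigma$ and $S-J$ are isomorphic, so $\Sigma$ is invertible exactly when $S-J$ is. Take the entries of $\Sigma^{-1}$ as features. They can be found by running (6) on $b$ columns and inverting, in $O(LNb)$ operations.

On input $h$, run (6) with $y_1=0$ to obtain $Th$. Then set $y_1=-\Sigma^{-1}Th$ and run (6) again. Every weight is affine in $(U,\Sigma^{-1})$. The depth is at most $4m+1$, and the number of activations is at most $(2m+1)(N+b)\le5mN$.

**Capacity.** Suppose that all $U_i$ have rank $b$. As $t\to\infty$,
$$\Omega(tU)=I-U(S-t^{-2}J)^{-1}U^\top\ \longrightarrow\ \Omega_\infty(U)=I-US^{-1}U^\top,$$
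together with first derivatives in $U$. So the capacity of $\Omega$ is at least that of $\Omega_\infty$.

Without $J$, the equations for $y$ say that $x_i-x_{i-1}\in\operatorname{range}U_i$ and $U_i^\top(x_{i-1}+x_i)=0$. Thus $\Omega_\infty=R_m\cdots R_1$, where $R_i$ is $-I$ on $\operatorname{range}U_i$ and $I$ on its orthogonal complement.

Put $\mathcal V_i=R_m\cdots R_{i+1}(\operatorname{range}U_i)$, let $P_i$ be the orthogonal projector onto $\mathcal V_i$, and let $\widetilde R_i=I-2P_i$. By choosing $U_m,U_{m-1},\dots$ in turn, we can make the $\mathcal V_i$ arbitrary $b$-dimensional subspaces. Infinitesimal rotations of $U_i$ produce all variations
$$(\partial\Omega_\infty)\,\Omega_\infty^\top=Z-\widetilde R_iZ\widetilde R_i,\qquad Z=-Z^\top.$$
These are exactly the skew-symmetric matrices that map $\mathcal V_i$ into $\mathcal V_i^\perp$ and $\mathcal V_i^\perp$ into $\mathcal V_i$. A skew-symmetric matrix is orthogonal to all of them if and only if it commutes with $P_i$.

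If the $\mathcal V_i$ are mutually orthogonal, these variations span a space containing all skew-symmetric matrices that exchange $\bigoplus_i\mathcal V_i$ with its orthogonal complement. This gives $P\ge L(N-L)$.

For full capacity, it suffices that some linear combination of the $P_i$ has simple spectrum, because only the zero skew-symmetric matrix commutes with such a symmetric matrix. Let $L=N$. If $b=1$, take the $\mathcal V_i$ to be the coordinate axes.

If $2b$ divides $N$, split $\mathbb R^N$ into orthogonal subspaces of dimension $2b$. In each, place two of the $\mathcal V_i$ with distinct principal angles $\phi_1,\dots,\phi_b\in(0,\pi/2)$. On that subspace, the sum of their projectors has the $2b$ distinct positive eigenvalues $1\pm\cos\phi_l$. A generic weighted sum over the pairs has simple spectrum. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2 and $P\le N^2$. For the lower bound, apply Theorem 3 with
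$$b=\min\{\lfloor\sqrt n\rfloor,\lfloor N/2\rfloor\},\qquad m=\min\{\lfloor A/(5N)\rfloor,\lfloor N/(2b)\rfloor\}.$$
Then $L\le N/2$, so $P\ge NL/2$.

If $m=\lfloor N/(2b)\rfloor$, then $L\ge N/4$ and $P\ge N^2/8$. Otherwise $\lfloor N/(2b)\rfloor\ge2$, which forces $b=\lfloor\sqrt n\rfloor\ge\sqrt n/2$. In that case also $m\ge A/(10N)$, and so $P\ge A\sqrt n/40$. ∎

### B.4 Theorem 4

*Proof.* In each block of type (i), successively discard features that are affine in $\theta_j$ and the remaining features of the block. The weights stay affine, and $\Omega$ does not change. Every block then has the following property:

$(*)$ For $c\ne0$, the map $\theta_j\mapsto Dg_j(\theta_j)^\top c$ is not constant along any nonconstant curve.

Here $Dg_j$ is the Jacobian. For type (ii), $(*)$ follows from injectivity of the gradient. For type (i), a violation would make $c^\top g_j$ affine on an interval, and hence on $\Theta_j$ by analyticity.

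**Reduction to one input.** Fix a point where the Jacobian of $\Omega$ has rank $P$, and call block $j$ *active* if $\partial_{\theta_j}\Omega\ne0$ there. Choose $e\in\mathbb R^M$ such that $\partial_{\theta_j}(\Omega e)\ne0$ there for all active $j$. Put
$$\phi(w)=e^\top\Delta(w)e,\qquad\widetilde\phi(\theta,\rho)=\phi(\theta,g(\theta)+\rho),$$
where $\rho=(\rho_j)_j$ is divided into blocks like $g$. The function $\widetilde\phi$ is analytic, polynomial in $\rho$, and zero at $\rho=0$.

Let $\mathcal I$ be a minimal set of blocks such that $\widetilde\phi$ vanishes identically once $\rho_j=0$ for all $j\in\mathcal I$. Fix the weights of the blocks in $\mathcal I$ at any values $(\theta_j,g_j(\theta_j))$. Then $\phi$ vanishes on an open set of the remaining weights, and hence for all of them. So $Q(w)e$ is a bounded polynomial in the remaining weights and does not depend on them. Thus $\mathcal I$ contains every active block, and it suffices to prove
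$$\sum_{j\in\mathcal I}\dim\theta_j\le2A. \tag{7}$$

**Choice of scales.** Assume $\mathcal I\ne\emptyset$. By minimality, for each $j\in\mathcal I$ the function $\widetilde\phi$ is not identically zero when $\rho_i=0$ for all $i\in\mathcal I\setminus\{j\}$. Freeze all variables outside $\mathcal I$ at generic values, so that this remains true. From now on, $\theta$ and $\rho$ denote the variables in $\mathcal I$.

Write $\widetilde\phi=\sum_{a\in\mathcal A}\phi_a$, where each $\phi_a$ is nonzero and homogeneous of degree $a_j$ in $\rho_j$. The finite set $\mathcal A$ does not contain $0$, and it contains a positive multiple of every unit vector.

Let $s$ minimize $\sum_js_j$ subject to $\langle s,a\rangle\ge1$ for all $a\in\mathcal A$. All $s_j$ are positive. For each $j$, some tight constraint has $a_j>0$, since otherwise $s_j$ could be decreased. Hence
$$\phi_*=\sum_{\langle s,a\rangle=1}\phi_a$$
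depends on every $\rho_j$. By analyticity, we can fix $\rho$ and an open set of $\theta$ on which $c_j(\theta)=\nabla_{\rho_j}\phi_*(\theta,\rho)$ is nonzero for all $j\in\mathcal I$.

**The rank of the gradient.** For $\tau>0$, let $w_\tau(\theta)$ be the weight vector whose $j$-th block is $(\theta_j,\ g_j(\theta_j)+\tau^{s_j}\rho_j)$ for $j\in\mathcal I$, with the other blocks frozen. The gradient of $\phi$ with respect to the $j$-th block of weights is
$$\nabla_j\phi=\big(\nabla_{\theta_j}\widetilde\phi-Dg_j^\top\nabla_{\rho_j}\widetilde\phi,\ \ \nabla_{\rho_j}\widetilde\phi\big).$$
At $w_\tau(\theta)$ we have $\nabla_{\theta_j}\widetilde\phi=O(\tau)$ and $\nabla_{\rho_j}\widetilde\phi=\tau^{1-s_j}(c_j(\theta)+o(1))$. Therefore, as $\tau\to0$,
$$\tau^{s_j-1}\nabla_j\phi(w_\tau(\theta))\ \longrightarrow\ \nu_j(\theta)=\big(-Dg_j(\theta_j)^\top c_j(\theta),\ c_j(\theta)\big).$$
The left side is a finite sum of nonnegative powers of $\tau$ with coefficients analytic in $\theta$, so its first derivatives in $\theta$ converge as well.

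Write $X(w)e=(x,y)$ with $x,y\in\mathbb R^A$. Differentiating (1) gives $\partial_\xi\phi(w)=2y^\top W'(\xi)x$. So $\nabla\phi$ factors through $\mathbb R^{2A}$, and its Jacobian has rank at most $2A$ everywhere. Passing to the limit, the Jacobian of $\nu=(\nu_j)_{j\in\mathcal I}$ also has rank at most $2A$.

Suppose that (7) fails. At a point where this rank is locally constant, the constant rank theorem gives a nonconstant curve on which $\nu$ is constant. Some $\theta_j$ varies along this curve, while $c_j\ne0$ and $Dg_j(\theta_j)^\top c_j$ both stay constant. This contradicts $(*)$. ∎
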